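\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\lbd}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Exact Whittle Index for the Cost of Age of Information: A Contraction with a Cost-Independent Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Whittle index for a non-decreasing cost of age of information (AoI) when packets arrive as a renewal process with finite mean, wait in a one-packet buffer, and cross a channel with independent errors and instantaneous feedback. The cost may be arbitrary, provided that transmitting in every slot has finite average cost. We first reduce the two-dimensional Bellman equation to a fixed-point equation for a single sequence. We then prove that the underlying map is a contraction whose modulus depends on neither the cost nor the error probability. The modulus is below $1/2$ for all new-better-than-used arrivals, including Bernoulli arrivals. This gives the exact index as a limit of backward recursions, with a geometric bound on the relative error that is uniform over all costs. For Bernoulli arrivals, we also bound the error of a finite version of the recursion and, for convex costs, obtain a closed form on an explicit set of states. Exactly solved examples show that the closed-form index published for this model can exceed the Whittle index by an arbitrarily large factor.
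\end{abstract}

\section{Introduction}\label{sec:introduction}

Monitoring and control applications act on the latest status report that they hold, so their quality depends on how old this report is. The age of information (AoI) \cite{Kaul2011} measures this quantity at the receiver. When many receivers share one channel, the transmitter must decide whose information to refresh. Whittle's index \cite{Whittle1988} is a standard way to do so, because it ranks users by solving one single-user problem for each of them.

The index is known in closed form when the single-user state is essentially one-dimensional. For the linear cost, \cite{Kadota2018} treated deterministic packet generation and \cite{Hsu2018} treated random generation without buffers. General non-decreasing costs were handled in \cite{Tripathi2019} for deterministic generation, and in \cite{NinoMora2023} for random generation and unreliable channels without buffers.

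A buffer adds the age of the stored packet to the state. For the linear cost and reliable channels, \cite{Sun2020} derived the index under Bernoulli and periodic generation. For unreliable channels, \cite{Sun2019} obtained bounds on the optimal thresholds and an approximate index, and \cite{Zhou2024} later proved indexability by a coupling argument. The closest work to ours is that of Tang, Sun, Yang, and Zhou \cite{Tang2022}, who stated a closed-form index for every non-decreasing cost under Bernoulli generation and unreliable channels. Their derivation presupposes that the optimal thresholds increase with the age of the stored packet. We show that this property can fail and that their formula is not the Whittle index in general. General-purpose algorithms such as \cite{Gast2023} compute exact indices, but only for finite state spaces.

In this paper, we determine the exact index in the model of \cite{Tang2022}, and we allow any renewal generation process with finite mean. The main step is a map on sequences that preserves order, preserves the mean, and contracts at a rate fixed by the generation process alone. For Bernoulli generation with probability $\lbd$, this rate is at most $(1-\lbd)/(2-\lbd)$. Consequently, the number of iterations needed for a given relative accuracy is logarithmic in the AoI, in $1/\lbd$, and in the inverse success probability, and it does not depend on the cost. Our general expression is a limit rather than a closed form. For Bernoulli generation, we make its evaluation finite with a cost-independent error bound, and we derive a closed form for convex costs when the stored packet is sufficiently old.

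We use three classical ideas: the vanishing discount method \cite{Sennott1989}, the principle that maps preserving order and integral are nonexpansive in $L^1$ \cite{Crandall1980}, and Doeblin's minorization argument. The new ingredients are the reduction to such a map and a minorization that holds for all costs and error probabilities simultaneously.

\section{System Model and Problem Formulation}\label{sec:system}

A base station (BS) serves $N$ user equipments (UEs) and makes at most one transmission per time slot. It stores only the newest packet of each UE. We describe one UE and suppress its label; all parameters may differ among UEs.

A transmission fails with probability $\e\in[0,1)$, independently of everything else, and the BS learns the outcome at once. We write $p=1-\e$. The intervals between packet generations are independent copies of a random variable $X\in\{1,2,\ldots\}$ with $\E X<\infty$. Let
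\begin{align}
\Fb_a=\Pr(X\geq a),\qquad \lbd_a=\Pr(X=a)/\Fb_a,
\end{align}
where only ages $a$ with $\Fb_a>0$ are considered. \emph{Bernoulli generation}, which is the model of \cite{Tang2022}, is the case $\lbd_a=\lbd\in(0,1]$. In this case we write $q=1-\lbd$.

The state is $(a,d)$, where $a\geq1$ is the age of the newest packet and $a+d$ is the AoI, with $d\geq 0$. A successful transmission sets $d$ to zero. With $d$ so updated, the slot costs $v(a+d)$, where $v$ is nonnegative and non-decreasing. The next state is $(1,a+d)$ with probability $\lbd_a$, and $(a+1,d)$ otherwise.

The BS seeks to minimize the long-run average of the costs of all UEs. Following \cite{Whittle1988}, we replace the constraint of one transmission per slot by a charge $m\geq0$ per transmission. Each UE then faces the problem
\begin{align}\label{eq:decoupled}
J^\ast=\inf\limsup_{n\to\infty}\frac1n\sum_{\tau=0}^{n-1}\E\big[v(h(\tau))+m\,u(\tau)\big],
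\end{align}
where the infimum is over causal policies, $u(\tau)\in\{0,1\}$ is the action in slot $\tau$, and $h(\tau)$ is the AoI after that action.

Let $\theta(h)=\sum_{k\geq0}\e^kv(h+k)$. We assume throughout that
\begin{align}\label{eq:assumption}
J_0=\frac{\E\big[\sum_{k=1}^{X}v(k)+\e\theta(X+1)\big]-\e\theta(1)}{\E X}
\end{align}
is well defined and finite. This is the average cost of AoI when the UE transmits in every slot. For Bernoulli generation, the assumption holds whenever the series used in \cite{Tang2022} converge.

\section{Index Policies}\label{sec:index}

In this section, we find the optimal thresholds for \eqref{eq:decoupled}, deduce indexability, and then evaluate the index. The Bellman equation is
\begin{align}\label{eq:bellman}
J^\ast+f(a,d)=\min\{\mu_0(a,d),\mu_1(a,d)\},
\end{align}
where
\begin{align*}
\mu_0(a,d)&=v(a+d)+\lbd_af(1,a+d)+(1-\lbd_a)f(a+1,d),\\
\mu_1(a,d)&=m+\e\mu_0(a,d)+p\mu_0(a,0).
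\end{align*}
Let $B(a,d)=\mu_0(a,d)-\mu_0(a,0)$ be the benefit of a delivery, and let $\phi(B)=\min\{B,m+\e B\}$. Since $f(a,d)-f(a,0)=\phi(B(a,d))$, we have
\begin{align}\label{eq:B}
B(a,d)={}&v(a+d)-v(a)+(1-\lbd_a)\phi(B(a+1,d))\notag\\
&+\lbd_a\big[\phi(B(1,a+d))-\phi(B(1,a))\big].
\end{align}
For $m=0$, this is solved by
\begin{align}
b(a,d)=\theta(a+d)-\theta(a),
\end{align}
because $b(1,a+d)-b(1,a)=b(a+1,d)$. For general $m$, we put $c=m/p$ and $T=c+b-B$, and we define
\begin{align}\label{eq:hat}
\hat T=T-p\min\{T,b\},\qquad t(d)=\hat T(1,d).
\end{align}
Then $\hat T=\max\{\e T,T-pb\}$ and $\phi(B)=c+\e b-\hat T$. Hence \eqref{eq:B} is equivalent to
\begin{align}\label{eq:T}
T(a,d)=\lbd_a\big[g(a)+t(a+d)\big]+(1-\lbd_a)\hat T(a+1,d)
\end{align}
with $g(a)=c-t(a)$.

We call such a solution \emph{proper} if $T$ is nonnegative and non-increasing in $d$, with $T(a,0)=c$. Appendix~\ref{app:A} shows that every vanishing discount limit is proper. A state is \emph{active} if $T(a,d)<b(a,d)$, which means that transmitting is strictly better in \eqref{eq:bellman}. Otherwise, it is \emph{idle}.

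Our approach is to treat $g$ in \eqref{eq:T} as a free input. An \emph{input} is a sequence $g\geq0$ with finite \emph{mean} $z=\E g(X)$. Only its values on the support of $X$ matter, and we use the norm $\|g\|=\E|g(X)|$. For a fixed input, \eqref{eq:T} does not contain $m$, and it expresses states with AoI $h$ through states with AoI $h+1$. It is therefore a backward recursion, like the one that defines $\theta$. Let $T_g$ be its least nonnegative solution, obtained by iterating \eqref{eq:T} from zero. With $t$ taken from $T_g$, we define
\begin{align}\label{eq:Psi}
(\Psi g)(x)=t(0)-t(x).
\end{align}
We apply $\Psi$ to inputs whose mean is below
\begin{align}
\bar z=p\lim_{d\to\infty}\sum_{a}\Fb_a\,b(a,d),
\end{align}
which is infinite if $v$ is unbounded.

To state the contraction rate, let $\mathcal K$ be the set of non-decreasing sequences $k(0),k(1),\ldots$ such that
\begin{align}\label{eq:K}
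k(0)=0,\quad \E k(X)=1,\quad \E k(x+X)\leq1+k(x)
\end{align}
for all $x\geq 0$. Let $x_0$ be the smallest possible value of $X$, and set
\begin{align}
\ell(x)=\inf_{k\in\mathcal K}k(x),\quad \ell_0=\ell(x_0),\quad \rho=1-\E\ell(X).
\end{align}
These quantities depend only on the law of $X$. Recall that $X$ is new better than used (NBU) if $\Pr(X>x+y)\leq\Pr(X>x)\Pr(X>y)$ for all integers $x,y\geq0$. This includes every law with non-decreasing $\lbd_a$.

\begin{Lemma}\label{lem:rho}
Every $k\in\mathcal K$ satisfies $k(x)\leq x$. Moreover, $0<\ell_0\leq1$ and $0\leq\rho<1$. If $X$ is NBU, then $\ell(x)\geq\Pr(X\leq x)$ and
\begin{align}\label{eq:rho}
\rho\leq\frac12\Big(1-\sum_x\Pr(X=x)^2\Big).
\end{align}
For Bernoulli generation, $\ell_0\geq\lbd$ and $\rho\leq(1-\lbd)/(2-\lbd)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

The next theorem solves the single-user problem.

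\begin{Theorem}\label{thm:threshold}
In the model of Section~\ref{sec:system}, the following hold.

(i) On inputs with mean below $\bar z$, the map $\Psi$ is well defined and preserves both the mean and the pointwise order. If two such inputs have the same mean, then
\begin{align}\label{eq:contraction}
\|\Psi g-\Psi g'\|\leq\rho\,\|g-g'\|.
\end{align}
Hence $\Psi$ has exactly one fixed point $g_z$ with mean $z$, for each $z\in[0,\bar z)$. We write $T_z=T_{g_z}$.

(ii) For each $m\geq0$, one of two cases occurs. In the first case, $m=pT_z(1,0)$ for exactly one $z\in[0,\bar z)$. Then $T_z$ is the only proper solution, $J^\ast=J_0+z/\E X$, and it is optimal to transmit exactly when $d\geq D_a$, where
\begin{align}\label{eq:threshold}
D_a=\inf\{d:T_z(a,d)<b(a,d)\}.
\end{align}
In the second case, $m>pT_z(1,0)$ for all $z\in[0,\bar z)$. Then all states are idle in every proper solution, and never transmitting is optimal.

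(iii) Let $T$ and $T'$ be proper solutions for charges $m>m'$, at least one of which has an active state. Then $0\leq T-T'\leq(m-m')/p$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

Indexability follows from this comparison of charges.

\begin{Theorem}\label{thm:indexable}
The problem \eqref{eq:decoupled} is indexable: every state has a finite number $I(a,d)$, its Whittle index, such that the state is idle if and only if $m\geq I(a,d)$.
\end{Theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:threshold}(iii), a state that is active at some charge is active at all smaller charges and at all sufficiently close larger ones. So it is active on an interval $[0,I(a,d))$.

To see that this interval is bounded, suppose that $(a,d)$ is active for $T_z$. We compare $T_z$ with $T_0=0$. Equations \eqref{eq:order} and \eqref{eq:Gbound} of Appendix~\ref{app:A} give $g_z\geq z\ell_0$ on the support of $X$, and $T_z(1,0)\leq z(d+1/(p\Fb_a))$. If $x$ is the first support point with $x\geq a$, then \eqref{eq:T} gives
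\begin{align*}
b(a,d)>T_z(a,d)\geq\lbd_xz\ell_0-p\sum_{k=a+1}^xb(k,d).
\end{align*}
This bounds $z$, and hence $m$.
\end{IEEEproof}

We now evaluate the index. Let $g_{z,0}$ be the constant sequence $z$, let $g_{z,n}=\Psi g_{z,n-1}$, and write $T_{z,n}=T_{g_{z,n}}$. With $\sup\emptyset=0$, define
\begin{align}\label{eq:In}
I_n(a,d)=p\sup\big\{&T_{z,n}(1,0):\ 0\leq z<\bar z,\notag\\
&T_{z,n}(a,d)<b(a,d)\big\}.
\end{align}
By Theorem~\ref{thm:threshold}(i), $T_{z,n}$ is non-decreasing in $z$. The supremum can therefore be located by bisection on $z$.

\begin{Theorem}\label{thm:index}
In the model of Section~\ref{sec:system}, the Whittle index of every state is
\begin{align}\label{eq:index}
I(a,d)=\lim_{n\to\infty}I_n(a,d).
\end{align}
More precisely, for $n\geq1$ let
\begin{align}\label{eq:gamma}
\gamma_n=\frac{3\,\E[X\mid X\geq a]}{\ell_0}\Big(d+\frac1{p\Fb_a}\Big)\rho^{n-1},
\end{align}
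where $\rho^0=1$. If $\gamma_n<1$, then
\begin{align}\label{eq:error}
(1-\gamma_n)I_n(a,d)\leq I(a,d)\leq\frac{I_n(a,d)}{1-\gamma_n}.
\end{align}
For Bernoulli generation, the same statement holds with
\begin{align}\label{eq:gammaB}
\gamma_n=3Q^3\Big(\frac{1-\lbd}{2-\lbd}\Big)^{n-1},\quad Q=a+d+\frac1\lbd+\frac1p.
\end{align}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

Neither \eqref{eq:gamma} nor \eqref{eq:gammaB} involves $v$. For periodic generation, the support of $X$ is one point, so the constant input is already the fixed point and $I=I_0$ for every cost and error probability. In particular, for $X\equiv1$ the critical mean is $z=pb(1,d)$. This gives $I(1,d)=p\big(pd\,\theta(d+1)-\sum_{h=1}^dv(h)\big)$, which is the index of \cite{Tripathi2019} in the present timing convention.

The recursion is finite when $v$ is constant from some age $H\geq 2$ on, as are the AoI violation costs in \cite{Tang2022}. Indeed, $T_g(a,d)$ is then independent of $d$ for $d\geq H-1$, and it equals $\E[g(X)\mid X\geq a]+t(H-1)$ for $a\geq H$. Thus $t(H-1)$ is the least nonnegative solution of one scalar piecewise linear equation. The rest of one application of $\Psi$ takes $O(H^2)$ operations. For Bernoulli generation, the next theorem reduces every cost to this case and also provides a closed form.

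\begin{Theorem}\label{thm:bernoulli}
Consider Bernoulli generation and a state $(a,d)$.

(i) Let $L\geq1$ be an integer and $H=a+d+2L$. Let $\tilde I$ be the index of $(a,d)$ for the capped cost that equals $v(h)$ for $h<H$ and $p\theta(H)$ for $h\geq H$. With $I=I(a,d)$,
\begin{align}\label{eq:cap}
|I-\tilde I|\leq72\,Q^6(1-\lbd p)^L\max\{I,\tilde I\}.
\end{align}

(ii) If $v$ is convex, then
\begin{align}\label{eq:closed}
I(a,d)\geq\frac{p(1-q\e)}{\lbd}\big(\theta(a+d)-\theta(a)\big).
\end{align}
Equality holds whenever $b(a,d)\leq b(1,a)$, and in particular at the state $(1,1)$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

For Bernoulli generation and any cost, a relative error $\delta\in(0,1)$ is thus reached with the cap $H=a+d+O((\lbd p)^{-1}\log(Q/\delta))$ and $O(\log(Q/\delta))$ applications of $\Psi$ per trial value of $z$. For $v(h)=h$, the equality case of \eqref{eq:closed} is $d\leq a$, and it agrees with the exact part of \cite[Theorem~2]{Sun2019}.

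The index policy serves, in each slot, a UE whose current state has the largest index. Our results concern the index itself. We do not claim that this policy is optimal for $N$ UEs.

\section{Numerical Result and Discussion}\label{sec:numerical}

In this section, we compare the exact index with \cite[Theorem~3]{Tang2022} for Bernoulli generation with $0<\lbd<1$. At the state $(1,1)$, that theorem gives
\begin{align}
I^{\rm pub}=p\big(\lbd p\,\omega(1)-v(1)\big),
\end{align}
where $\omega(1)=\sum_{k\geq1}q^{k-1}\theta(1+k)$. All numbers below are values of exact formulas.

We first take the violation cost $v(h)=\mathbf 1\{h\geq3\}$. Here $b(1,1)=\e$, $b(1,d)=1+\e$ for $d\geq2$, $b(2,d)=1$ for $d\geq1$, and $b(a,d)=0$ for $a\geq3$. Suppose that $(\lbd+q\e)c\leq\e$, which implies $c\leq1$. Substitution in \eqref{eq:T} shows that $T(1,d)=(\lbd+q\e)c$ for $d\geq1$, with $T=c$ at all other states, is a proper solution. Since $\omega(1)=1/(\lbd p)-1$, we obtain
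\begin{align}
I(1,1)=\frac{p\e}{\lbd+q\e},\qquad I^{\rm pub}=p(1-\lbd p).
\end{align}
For $\e>0$, the ratio $I^{\rm pub}/I(1,1)$ is $1+\lbd qp^2/\e$, which is unbounded as $\e\to0$. The reason is that, on a good channel, the BS can hold the packet until the last slot before a violation at almost no risk.

We next take $v(h)=\alpha^h$ with $1<\alpha<1/\max\{q,\e\}$. Then $\theta(h)=\alpha^h/(1-\e\alpha)$, so $b(a,1)\leq b(1,a)$ for every $a$. Theorem~\ref{thm:bernoulli}(ii) gives
\begin{align}\label{eq:exp}
I(a,1)=\frac{p(1-q\e)(\alpha-1)\alpha^a}{\lbd(1-\e\alpha)}.
\end{align}
With $\omega(1)=\alpha^2/((1-q\alpha)(1-\e\alpha))$, this yields
\begin{align}
\frac{I^{\rm pub}}{I(1,1)}=1+\frac{qp(\alpha-1)}{(1-q\alpha)(1-q\e)}>1.
\end{align}
The two indices thus differ for every $\lbd<1$ and every $\e$, including $\e=0$. Moreover, \eqref{eq:exp} increases with $a$. For $I(1,1)<m<I(2,1)$, the state $(1,1)$ is idle while $(2,1)$ is active, which contradicts the ordering $D_1\leq D_2$ used in \cite{Tang2022}. Table~\ref{tab:values} illustrates both examples.

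\begin{table}[t]
\centering
\caption{Index of the state $(1,1)$ for $\lbd=1/2$}\label{tab:values}
\begin{tabular}{lcccc}
\hline
$v(h)$ & $\e$ & $I(1,1)$ & $I^{\rm pub}$ & Ratio\\
\hline
$\mathbf 1\{h\geq3\}$ & 0.25 & 0.300 & 0.469 & 1.56\\
$\mathbf 1\{h\geq3\}$ & 0.10 & 0.164 & 0.495 & 3.03\\
$\mathbf 1\{h\geq3\}$ & 0.01 & 0.0196 & 0.500 & 25.5\\
$1.5^h$ & 0.25 & 1.575 & 2.925 & 1.86\\
$1.9^h$ & 0.25 & 4.275 & 37.25 & 8.71\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

This paper determined the Whittle index of a buffered status update link with renewal packet generation, independent errors, and a non-decreasing cost of AoI with finite average. The index is the limit of backward recursions that converge at a rate set by the generation process alone. For Bernoulli generation, the rate is below $1/2$, and the recursions can be made finite with an error bound that does not depend on the cost. The exact index corrects the earlier closed form, whose relative error is unbounded.

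\appendices

\section{Proof for Lemma~\ref{lem:rho} and Theorem~\ref{thm:threshold}}\label{app:A}

\subsection{Proof for Lemma~\ref{lem:rho}}

Since $X\geq1$, \eqref{eq:K} gives $k(x+1)\leq1+k(x)$, so $k(x)\leq x$. The sequence $\mathbf 1\{x\geq1\}$ lies in $\mathcal K$, so $\ell\leq1$.

Suppose that $\ell_0=0$. A diagonal subsequence and dominated convergence, using $\E X<\infty$, give $k\in\mathcal K$ with $k(x_0)=0$. If $k(jx_0)=0$, then $\E k(jx_0+X)\leq1=\E k(X)$. Monotonicity forces $k(jx_0+X)=k(X)$ almost surely, so $k((j+1)x_0)=k(x_0)=0$. By induction $k\equiv0$, which contradicts $\E k(X)=1$. Hence $\ell_0>0$ and $\rho\leq1-\ell_0<1$.

If $X$ is NBU, then $X-x$ given $X>x$ is stochastically smaller than $X$. Therefore
\begin{align*}
1=\E k(X)&\leq\Pr(X\leq x)k(x)+\Pr(X>x)\E k(x+X)\\
&\leq k(x)+\Pr(X>x).
\end{align*}
Thus $\ell(x)\geq\Pr(X\leq x)$, and $\rho\leq\Pr(X'>X)$ for an independent copy $X'$. This is \eqref{eq:rho}. For the geometric law, $\sum_x\Pr(X=x)^2=\lbd/(2-\lbd)$.

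\subsection{Existence of a Proper Solution}

\begin{Lemma}\label{lem:exist}
For every $m\geq0$, there is a proper solution such that transmitting exactly in its active states is optimal for \eqref{eq:decoupled}, and $J^\ast=J_0+\E g(X)/\E X$.
\end{Lemma}
\begin{IEEEproof}
Consider the $j$-stage problem with discount factor $\beta<1$. Let $B_j$ be its benefit of a delivery, with $B_0=0$. Put
\begin{align*}
b_j(a,d)=\sum_{k<j}(\beta\e)^k\big(v(a+d+k)-v(a+k)\big),
\end{align*}
$A_j=B_j-b_j$, and $\hat A_j=\min\{A_j+pb_j,\,m+\e A_j\}$. The finite-horizon form of \eqref{eq:B} is
\begin{align*}
A_{j+1}(a,d)={}&\beta\lbd_a\big[\hat A_j(1,a+d)-\hat A_j(1,a)\big]\\
&+\beta(1-\lbd_a)\hat A_j(a+1,d).
\end{align*}
By induction, $A_j$ and $\hat A_j$ lie in $[0,c]$, vanish at $d=0$, and are non-decreasing in $d$. As $j\to\infty$, the $j$-stage values increase to the discounted value $V_\beta$, which is finite by \eqref{eq:assumption}. Hence $B_j$ converges to some $B_\beta$. By the bounds above, $B_\beta$ converges pointwise along a sequence $\beta\uparrow1$. Any such limit $B$ solves \eqref{eq:B}, and $T=c+b-B$ is proper.

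Let $R(a)=v(a)+\lbd_a\phi(B(1,a))$ and $J=\sum_a\Fb_aR(a)/\E X$. Since $\phi(B(1,a))=\e b(1,a)+g(a)$, we have $J=J_0+\E g(X)/\E X$. The age $a(\tau)$ is not affected by the policy, and the time average of $\E R(a(\tau))$ tends to $J$ by the renewal reward theorem.

Suppose that the UE transmits exactly in the active states. By \eqref{eq:B}, the expected cost of a slot plus the expected change of $\phi(B)$ equals $R(a)$. As $\phi(B)\geq0$, the average cost is at most $J$.

Conversely, iterating the discounted Bellman equation at $d=0$ shows that $V_\beta(a,d)\geq V_\beta(a,0)$ is at least
\begin{align*}
\sum_{\tau\geq0}\beta^\tau\E\big[v(a(\tau))+\beta\lbd_{a(\tau)}\phi(B_\beta(1,a(\tau)))\big].
\end{align*}
We have $(1-\beta)\sum_\tau\beta^\tau\Pr(a(\tau)=k)\to\Fb_k/\E X$. Fatou's lemma gives $\liminf(1-\beta)V_\beta\geq J$ along the chosen sequence. The upper Ces\`aro limit of a nonnegative sequence dominates its upper Abel limit, so every policy has average cost at least $J$.
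\end{IEEEproof}

\subsection{Solutions for a Fixed Input}

We call a finite solution of \eqref{eq:T} \emph{regular} if it is nonnegative, non-increasing in $d$, and satisfies $\Fb_aT(a,0)\to0$ as $a\to\infty$. The last condition is void for bounded $X$. Proper solutions are regular. Active and idle states are defined as before.

\begin{Lemma}\label{lem:regular}
Let $g$ be an input with mean $z$. If $z<\bar z$, then $T_g$ is regular. Every regular solution satisfies $t(0)-\E t(X)=z$, and it has an active state if and only if $z<\bar z$.
\end{Lemma}
\begin{IEEEproof}
The quantity $\hat T$ is non-decreasing in $T$ and non-increasing in $b$, and $b$ is non-decreasing in $d$. So the iterates of \eqref{eq:T} from zero increase and are non-increasing in $d$. Since $\hat T\leq T$, induction over the iterates also gives
\begin{align}\label{eq:upper}
T_g(a,d)\leq\E[g(X)+t(d+X)\mid X\geq a].
\end{align}

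Let $z<\bar z$. Choose $D$ and $K$ such that $b^\ast_a=b(a,D)\mathbf 1\{a\leq K\}$ satisfies $p\sum_a\Fb_ab^\ast_a\geq z$. Put $C=\sum_ab^\ast_a$ and
\begin{align*}
\bar T(a)=C+\E\Big[g(X)-p\sum_{k=a+1}^Xb^\ast_k\,\Big|\,X\geq a\Big].
\end{align*}
Then $\bar T(a)\geq b^\ast_a$, $\bar T(1)-pb^\ast_1\leq C$, and
\begin{align*}
\bar T(a)=\lbd_a[g(a)+C]+(1-\lbd_a)[\bar T(a+1)-pb^\ast_{a+1}].
\end{align*}
For $d\geq D$, the bound $T(a,d)\leq\bar T(a)$ implies $\hat T(a,d)\leq\bar T(a)-pb^\ast_a$. Hence all iterates obey this bound, and $t(D)\leq C$. By \eqref{eq:upper}, $t(d)\leq z+t(d+1)$, so $t(0)\leq C+Dz$. Now \eqref{eq:upper} shows that $T_g$ is regular.

For any regular solution, we multiply \eqref{eq:T} by $\Fb_a$ and sum over $a$. By \eqref{eq:hat}, this gives
\begin{align}\label{eq:balance}
t(d)-\E t(d+X)=z-p\sum_a\Fb_a\min\{T(a,d),b(a,d)\}.
\end{align}
At $d=0$, the sum vanishes. As $d\to\infty$, the left side tends to zero because $t$ is bounded and monotone. If no state is active, this yields $z=\bar z$. If $(a_0,d_0)$ is active, then $b(a_0,d)-T(a_0,d)$ is positive and non-decreasing for $d\geq d_0$, which yields $z<\bar z$.
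\end{IEEEproof}

\subsection{The Difference of Two Solutions}

The following lemma is the key step. It writes the difference of two solutions as a linear function of the difference of their inputs, with a kernel drawn from $\mathcal K$.

\begin{Lemma}\label{lem:kernel}
Let $T$ and $T'$ be regular solutions for inputs $g$ and $g'$, at least one of which has an active state. Put $\eta=g-g'$ and $W=t-t'$. There are bounded nonnegative functions $G_y(d)$ and $w_{a,d}(y)$ such that
\begin{align}
W(d)&=\E[\eta(X)G_X(d)],\label{eq:W}\\
(T-T')(a,d)&=\E\big[w_{a,d}(X)\big(\eta(X)\notag\\
&\qquad+W(d+X)\big)\,\big|\,X\geq a\big].\label{eq:DT}
\end{align}
Both are non-increasing in $y$. Also, $w_{a,d}(a)=1$, $w_{a,0}\equiv1$, and $G_y(0)\geq1$. For every $y$, the sequence $k_y(x)=G_y(0)-G_y(x)$ lies in $\mathcal K$. If $(a,d)$ is active for both solutions, then
\begin{align}\label{eq:Gbound}
G_y(0)\leq d+\frac1{p\Fb_a}.
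\end{align}
\end{Lemma}
\begin{IEEEproof}
At each state, define
\begin{align}\label{eq:kappa}
\kappa=1-p\int_0^1\mathbf 1\{sT+(1-s)T'<b\}\,ds.
\end{align}
By \eqref{eq:hat}, $\hat T-\hat T'=\kappa(T-T')$. Moreover, $\kappa\in[\e,1]$ is non-increasing in $d$, and $\kappa(a,0)=1$.

We subtract the two copies of \eqref{eq:T} and expand in $a$. The remainder vanishes by regularity. This gives \eqref{eq:DT} with $w_{a,d}(y)=\prod_{j=a+1}^y\kappa(j,d)$. With $\pi_y(d)=\prod_{j=1}^y\kappa(j,d)$, the case $a=1$ becomes
\begin{align*}
W(d)=\E[\pi_X(d)\eta(X)]+(\mathcal AW)(d),
\end{align*}
where $(\mathcal AW)(d)=\E[\pi_X(d)W(d+X)]$.

Let $(a_0,d_0)$ be active for one of the solutions, so that $\kappa(a_0,d_0)<1$. For $d\geq d_0$,
\begin{align}\label{eq:kill}
\E\pi_X(d)\leq1-\Fb_{a_0}\big(1-\kappa(a_0,d_0)\big)<1.
\end{align}
Each application of $\mathcal A$ raises the argument by at least one. Hence $\mathcal A^{d_0+1}$ is a strict contraction on bounded sequences. Since $W$ is bounded, \eqref{eq:W} holds with $G_y=\sum_{j\geq0}\mathcal A^j\pi_y$.

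The function $\pi_y(d)$ is non-increasing in $y$ and in $d$. The operator $\mathcal A$ is positive and preserves nonnegative non-increasing sequences. So $G_y(d)$ is non-increasing in both variables. From $G_y=\pi_y+\mathcal AG_y$, we obtain
\begin{align*}
G_y(d)\leq1+\E G_y(d+X),
\end{align*}
with equality at $d=0$. These facts show that $G_y(0)\geq1$ and $k_y\in\mathcal K$.

If $(a,d)$ is active for both solutions, then $\kappa(a,d)=\e$. Using this state in \eqref{eq:kill} gives $G_y(d)\leq1/(p\Fb_a)$. Adding $k_y(d)\leq d$ proves \eqref{eq:Gbound}.
\end{IEEEproof}

For the kernel of Lemma~\ref{lem:kernel}, define
\begin{align*}
(\PP\eta)(x)&=\E[\eta(X)k_X(x)],\\
(\PP_0\eta)(x)&=\E[\eta(X)(k_X(x)-\ell(x))].
\end{align*}
Since $k_y\geq\ell$ and $\E[k_y(X)-\ell(X)]=\rho$ for every $y$, the operator $\PP_0$ is positive and
\begin{align}\label{eq:P0}
\|\PP_0\eta\|\leq\rho\|\eta\|.
\end{align}

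\subsection{Proof for Theorem~\ref{thm:threshold}}

By Lemma~\ref{lem:regular}, $\Psi g$ is a bounded, non-decreasing input with the same mean as $g$. By \eqref{eq:W},
\begin{align}\label{eq:diff}
\Psi g-\Psi g'=\PP\eta.
\end{align}
The kernel is nonnegative, so $\Psi$ preserves order. If the means agree, then $\PP\eta=\PP_0\eta$, and \eqref{eq:P0} gives \eqref{eq:contraction}. The inputs with mean $z$ form a complete metric space, so Banach's theorem completes (i).

Each $T_z$ is proper for $c=t(0)=T_z(1,0)$. Indeed, $g_z=c-t$, and expanding \eqref{eq:T} at $d=0$ gives $T_z(a,0)=\E[g_z(X)+t(X)\mid X\geq a]=c$.

Now let $T$ and $T'$ be proper solutions for $c$ and $c'$, with means $z\geq z'$, at least one of which has an active state. Then \eqref{eq:W} gives $\eta=\PP\eta=(z-z')\ell+\PP_0\eta$. Hence, on the support of $X$,
\begin{align}\label{eq:order}
g-g'=(z-z')\sum_{j\geq0}\PP_0^j\ell\geq(z-z')\ell_0.
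\end{align}
It follows that $W$ is nonnegative and non-increasing. By \eqref{eq:W} and \eqref{eq:DT},
\begin{align}\label{eq:compare}
c-c'\geq z-z',\qquad 0\leq T-T'\leq c-c',
\end{align}
where the last bound compares \eqref{eq:DT} with its value at $d=0$. Thus equal means give equal solutions, and a strictly larger mean gives a strictly larger charge. This proves (iii).

Fix $m$. Suppose first that some proper solution for $m$ has an active state. Its mean $z$ is below $\bar z$ by Lemma~\ref{lem:regular}. By the preceding paragraph, it equals $T_z$ and is the only proper solution for $m$. Its active set has the form \eqref{eq:threshold}, because $b-T_z$ is non-decreasing in $d$. Otherwise, every proper solution for $m$ has only idle states and mean at least $\bar z$. Then \eqref{eq:compare} gives $m>pT_z(1,0)$ for all $z<\bar z$. In both cases, Lemma~\ref{lem:exist} supplies existence and optimality. This proves (ii).

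\section{Proof for Theorem~\ref{thm:index}}\label{app:B}

By Theorems~\ref{thm:threshold} and~\ref{thm:indexable}, $I(a,d)$ is given by \eqref{eq:In} with $T_z$ in place of $T_{z,n}$. We compare the two suprema.

We first bound the error in the input. Since $\|g_{z,0}-g_z\|\leq2z$, \eqref{eq:contraction} gives $\|g_{z,n}-g_z\|\leq2z\rho^n$. The kernel in \eqref{eq:diff} lies in $[0,x]$, so $|(\PP\eta)(x)|\leq x\|\eta\|/2$ whenever $\E\eta(X)=0$. Therefore
\begin{align}\label{eq:pointwise}
|g_{z,n}(x)-g_z(x)|\leq xz\rho^{n-1}.
\end{align}

Put $\nu=\E[X\mid X\geq a]$, $\delta=\nu\rho^{n-1}/\ell_0$, and $M=d+1/(p\Fb_a)$. Then $\gamma_n=3M\delta<1$, and $\rho^n\leq\delta<1$. Fix $z<\bar z$ and let $z'=(1-\delta)z$. Let $(g,g')$ be either of the pairs
\begin{align*}
(g_z,\ g_{z',n})\qquad\text{and}\qquad(g_{z,n},\ g_{z'}).
\end{align*}
By \eqref{eq:order}, $g_z-g_{z'}$ is at least $\delta z\ell_0$ on the support of $X$, and its norm is $\delta z$. Together with the two error bounds above, this shows that $\eta=g-g'$ satisfies
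\begin{align}\label{eq:eta}
\eta(x)\geq z\rho^{n-1}(\nu-x),\qquad\|\eta\|\leq3\delta z,
\end{align}
for $x$ in the support of $X$.

We then show that $T_g(a,d)\geq T_{g'}(a,d)$. By Chebyshev's association inequality, two non-increasing functions of $X$ have nonnegative covariance. Since $G_y$ is non-increasing in $y$ and $\nu\geq\E X$, we have $\E[(\nu-X)G_X(x)]\geq0$ for every $x$. Hence $W\geq0$ by \eqref{eq:W} and \eqref{eq:eta}. The same inequality under the law of $X$ given $X\geq a$ yields $\E[(\nu-X)w_{a,d}(X)\mid X\geq a]\geq0$. So \eqref{eq:DT} is nonnegative.

Consequently, if $(a,d)$ is active for $T_g$, it is active for $T_{g'}$. In that case, \eqref{eq:W}, \eqref{eq:Gbound}, and \eqref{eq:eta} give
\begin{align*}
T_g(1,0)-T_{g'}(1,0)\leq3M\delta z\leq\gamma_nT_g(1,0),
\end{align*}
where $T_g(1,0)\geq z$ by Lemma~\ref{lem:regular}. Taking the supremum over $z$, the first pair gives $I_n\geq(1-\gamma_n)I$, and the second gives $I\geq(1-\gamma_n)I_n$. This proves \eqref{eq:error}, and \eqref{eq:index} follows since $\rho<1$.

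It remains to improve $M$ for Bernoulli generation. We claim that, for any bounded non-decreasing input with mean below $\bar z$,
\begin{align}\label{eq:fresh}
(a,d)\text{ active}\ \Longrightarrow\ (1,a+d-1)\text{ active}.
\end{align}
If $\lbd=1$, only $a=1$ occurs. Otherwise, put $Z=b-T_g$ and $\chi(Z)=\min\{Z,\e Z\}$. Then \eqref{eq:T} reads
\begin{align*}
Z(a,d)={}&v(a+d)-v(a)-\lbd\big[\e b(1,a)+g(a)\big]\\
&+\lbd\chi(Z(1,a+d))+q\chi(Z(a+1,d)).
\end{align*}
For fixed $d\geq1$, the difference $\Delta_a=Z(a+1,d-1)-Z(a,d)$ thus satisfies $\Delta_a\leq q\max\{\Delta_{a+1},0\}$. It is bounded above, since $b(a+1,d-1)\leq b(a,d)$ and $T_g$ is bounded by \eqref{eq:upper}. Hence $\Delta_a\leq0$ for all $a$, which implies \eqref{eq:fresh}.

All inputs used above are bounded and non-decreasing. We may therefore apply \eqref{eq:Gbound} at $(1,a+d-1)$ and take $M=a+d-1+1/p\leq Q$. Also, $\nu=a-1+1/\lbd\leq Q$ and $1/\ell_0\leq1/\lbd\leq Q$. Lemma~\ref{lem:rho} now gives \eqref{eq:gammaB}.

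\section{Proof for Theorem~\ref{thm:bernoulli}}\label{app:C}

\subsection{The Capped Cost}

A tilde marks the quantities of the capped cost. This cost is non-decreasing, because $p\theta(H)\geq v(H)$, and it has $\tilde\theta(j)=\theta(\min\{j,H\})$. Hence $\tilde b\leq b$, with equality at states whose AoI is at most $H$. If $b(a,d)=0$, both indices vanish, so we assume $b(a,d)>0$.

Put $h=a+d$ and $r=1-\lbd p$. Let $T$ and $\tilde T$ be the proper solutions for $c<I/p$ and $\tilde c<\tilde I/p$, and put $C=\max\{c,\tilde c\}$. Define $\kappa$ by \eqref{eq:kappa} from $T$, $\tilde T$, and $b$. The state $(a,d)$ is active in both problems. By \eqref{eq:fresh} and $\tilde b\leq b$, we have $\kappa(1,j)=\e$ for $j\geq h-1$. The functions $G_y$ built from $\kappa$ as in Lemma~\ref{lem:kernel} are therefore at most $Q$.

The difference of the two hatted solutions is $\kappa(T-\tilde T)+\zeta$, where $\zeta=p\min\{\tilde T,\tilde b\}-p\min\{\tilde T,b\}$. Here $|\zeta|\leq C$, and $\zeta=0$ when the AoI is at most $H$. Let $e$ and $\hat e$ be the series solution of
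\begin{align*}
\hat e=\kappa e+\zeta,\qquad e(i,x)=\lbd\hat e(1,i+x)+q\hat e(i+1,x).
\end{align*}
In this recursion, the values of $e$ at AoI $j+1$ enter those at AoI $j$ with total weight at most $\lbd\kappa(1,j)+q$. This weight is at most one, and it equals $r$ for $j\geq h$. So the series converges, and at AoI $j$,
\begin{align}\label{eq:ebound}
|e|,\ |\hat e|\leq\frac{2C}{\lbd p}\,r^{\max\{H-\max\{j,h\},\,0\}}.
\end{align}

The bounded function $T-\tilde T-e$ satisfies the linear equations in the proof of Lemma~\ref{lem:kernel}, with $\eta=g-\tilde g$. It is thus given by \eqref{eq:W} and \eqref{eq:DT}. In particular,
\begin{align*}
\eta=\PP\eta+\xi,\qquad\xi(x)=\hat e(1,0)-\hat e(1,x).
\end{align*}
Put $A=8Cr^L/(\lbd p)$. By \eqref{eq:ebound}, $|\xi(x)|\leq A/2$ for $x<h+L$, and $|\xi(x)|\leq4C/(\lbd p)$ for all $x$. The event $X\geq h+L$ has probability at most $q^L\leq r^L$, also when conditioned on $X\geq a$. Hence $A$ bounds $\|\xi\|$ and $\E[|\xi(X)|\mid X\geq a]$. It also bounds $|e(a,d)|$ and $|\hat e(1,0)|$.

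As in \eqref{eq:order}, we have $\eta=(z-\tilde z)k^\ast+\xi^\ast$, where $k^\ast=\sum_j\PP_0^j\ell$ and $\xi^\ast=\sum_j\PP_0^j\xi$. Here $k^\ast\geq\lbd$ and $\|k^\ast\|=1$. Since $\rho\leq1/2$, we have $\|\xi^\ast\|\leq2A$ and $|\xi^\ast(x)|\leq|\xi(x)|+2Ax$.

In \eqref{eq:DT}, the input $k^\ast$ contributes at least $\lbd^2$, through the term $X=a$. The input $\xi^\ast$ contributes at most $A+2AQ+2AQ$ in absolute value. Adding $e(a,d)$, and then using \eqref{eq:W} at zero, we obtain
\begin{align*}
\lbd^2|z-\tilde z|&\leq6AQ+|T(a,d)-\tilde T(a,d)|,\\
|c-\tilde c|&\leq A+Q\big(|z-\tilde z|+2A\big).
\end{align*}
Let $c\uparrow I/p$ and $\tilde c\uparrow\tilde I/p$. By Theorems~\ref{thm:threshold}(iii) and~\ref{thm:indexable}, both $T(a,d)$ and $\tilde T(a,d)$ tend to $b(a,d)$. In the limit, $|c-\tilde c|\leq9AQ^4\leq72Q^6r^LC$, which is \eqref{eq:cap}.

\subsection{Convex Costs}

If $v$ is convex, so is $\theta$, and $b(k,d)$ is non-decreasing in $k$. Put $\sigma=\lbd/(1-q\e)$. We claim that, for every proper solution and every state $(a,d)$,
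\begin{align}\label{eq:claim}
\sigma c\leq b(a,d)\ \Longrightarrow\ T(k,d)\leq\sigma c\ \text{ for all }k\geq a.
\end{align}
Let $S=\sup_{k\geq a}T(k,d)$, and suppose that $S>\sigma c$. Then $\hat T(k,d)\leq S-p\sigma c$ for $k\geq a$. Also, $g(k)+t(k+d)\leq c$. So \eqref{eq:T} gives $S\leq\lbd c+q(S-p\sigma c)$. Since $\lbd-qp\sigma=\lbd\sigma$, this means $S\leq\sigma c$, a contradiction.

By \eqref{eq:claim}, the state $(a,d)$ is active whenever $\sigma c<b(a,d)$. This proves \eqref{eq:closed}.

Now let $\sigma c=b(a,d)\leq b(1,a)$. Applying \eqref{eq:claim} at the states $(1,x)$ with $x\geq a$ shows that $\hat T(k,x)=\e T(k,x)$ for all $k$ and all $x\geq a$. Let $S'$ be the supremum of $T(k,x)-T(k,x+1)$ over these states. Then \eqref{eq:T} gives $S'\leq\e S'$, so $S'=0$ and $t(x)$ is constant for $x\geq a$.

Hence $g(k)+t(k+d)=c$ for $k\geq a$. By \eqref{eq:claim}, $\hat T(k,d)=\e T(k,d)$ for these $k$, so $T(k,d)=\lbd c+q\e T(k+1,d)$. The only bounded solution is $T(k,d)=\sigma c$. Thus $T(a,d)=b(a,d)$, the state is idle at this charge, and equality holds in \eqref{eq:closed}.

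\end{document}
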